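\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\W}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE\bf Spacecraft Attitude Formation Control without a Common Third Object:\\ Twist Modes and Algebraic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In the formation controller of Wu and Lee, two spacecraft sight each other and a common third object. This paper asks whether the third object can be dropped in a network, so that each follower uses only the lines-of-sight on its own links and no position information. The question is answered locally, for constant commands and smooth static feedback. For generic positions, asymptotic stabilization is possible if and only if the network, with every link doubled, contains three edge-disjoint spanning trees. In that case a gradient controller converges from almost every nearby state at the exact rate $t^{-1/2}$. Disturbance moments of size $\epsilon$ cause errors of order at most $\epsilon^{1/3}$, and no controller in the class has a better order. Exponential stabilization is impossible for every network and every formation. On a serial network, unequal gains preserve asymptotic stability if they satisfy a cycle condition, and otherwise destroy it for almost all positions.
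\end{abstract}

\section{Introduction}

Distributed space instruments need accurate control of the relative attitudes of several spacecraft. Line-of-sight (LOS) sensors suit this task because they observe relative attitude directly. Control systems written in terms of LOS measurements have been developed for a pair of spacecraft~\cite{Lee12} and for formations~\cite{WFLL17}, and Wu and Lee~\cite{WuLee14} combine them with position control along a serial chain.

These systems rest on two constraints. The lines-of-sight of two spacecraft toward each other must be opposite, which leaves free the roll about the line between them. The roll is then fixed by comparing their sightings of a common third object. In the leader-follower scheme of~\cite{TAK22}, the first pair of agents is likewise aligned through additional sightings. It is natural to expect that the second constraint becomes superfluous in a network with enough cycles, since a roll that is invisible on one link should be visible on another.

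The first constraint alone has been used to determine the attitudes of three vehicles~\cite{Andrle09}. The closest work on control is that of Sarlette and Lageman~\cite{SL12}, who introduced and analyzed the kinematic gradient law with one reference vector per link. Its linearization is a generalized Laplacian, and convergence is exponential when this matrix has the largest possible rank. However, for actual lines-of-sight the matrix is the bearing Laplacian, whose null space always contains the vector of positions~\cite{ZZ16}. No novelty is claimed here for that degeneracy. It means that linearization cannot establish stability on any network.

The objective of this paper is to settle the resulting nonlinear problem. We call a controller \emph{link-local} if each follower uses only the lines-of-sight on its own links. There are three contributions. First, for generic positions we characterize the networks that a link-local controller can stabilize (Propositions~\ref{prop:generic} and~\ref{prop:main}). Second, we find the cost of dropping the third object. Convergence is never exponential, the gradient controller converges like $t^{-1/2}$, and the best possible response to disturbances follows a cube-root law (Propositions~\ref{prop:limits} and~\ref{prop:main}). Third, we determine which gains are admissible on a serial network (Proposition~\ref{prop:gains}). An arbitrarily small gain error can produce a steady attitude error with perfect sensors. This differs from the known fragility of distance-based formations~\cite{Mou16}, which comes from mismatched set points.

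Several tools are borrowed. Stresses, their projective transformation, and the spanning tree count for generic body-and-pin frameworks are classical~\cite{Whiteley96}. That count concerns first-order rigidity, which always fails here. Second-order rigidity is taken from~\cite{CW96}; see~\cite{GHT25} for its relation to quartic growth of energy. The passage from gradient inequalities to decay estimates for damped systems is standard~\cite{BBJ15}. All stability results below are local and concern constant commands. Formations whose lines-of-sight keep moving are not covered.

\section{Problem Formulation}

Consider $n\geq2$ rigid spacecraft with attitudes $R_i\in\SO$ and positions $p_i\in\R^3$. Spacecraft 1 is the leader, and the others are followers.

\subsection{Dynamic Model}

The attitude dynamics are
\begin{equation}
J_i\dot\W_i+\W_i\times J_i\W_i=u_i,\qquad \dot R_i=R_i\hat\W_i,\label{eq:dyn}
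\end{equation}
where $J_i$ is the positive-definite inertia matrix, $\W_i$ is the angular velocity, $u_i$ is the control moment, and $\hat ab=a\times b$. The followers' angular velocities are stacked into $\W$, and $J=\operatorname{diag}[J_2,\ldots,J_n]$.

The commanded positions $x_1,\ldots,x_n$ are constant and distinct, and the origin is placed at $x_1$. The commanded attitudes are also constant. After a fixed change of each body frame, they all equal the identity.

\begin{assump}
Let $\eta$ collect the attitude and angular velocity errors of the leader and all position and velocity errors. It obeys a smooth autonomous equation, independent of the followers' attitudes, and $\eta=0$ is an equilibrium with a Hurwitz linearization.
\end{assump}

The leader and position controllers of~\cite{WuLee14} satisfy this assumption when the leader sights two fixed, non-parallel star directions. Each linearized error then obeys a mass-spring-damper equation with positive-definite coefficients.

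\subsection{Line-of-Sight Measurements}

The network is a connected simple graph with link set $\E$, and $j\sim i$ means that $ij\in\E$. Linked spacecraft measure
\[
b_{ij}=R_i^T\frac{p_j-p_i}{\|p_j-p_i\|}
\]
and exchange these two vectors. With $Q_{21}=R_1^TR_2$, the constraints used in~\cite{WuLee14} are
\begin{equation}
b_{12}=-Q_{21}b_{21},\qquad b_{123}=-Q_{21}b_{213},\label{eq:two}
\end{equation}
where $b_{ijk}$ is the unit vector along $b_{ij}\times b_{ik}$. The second one requires Spacecraft 2 to learn $b_{13}$, which does not belong to any of its own links.

The \emph{serial network}, for $n\geq3$, has the links $\{i,i+1\}$ and $\{i,i+2\}$. It arises when each consecutive pair takes the next spacecraft as its third object and all sightings are mutual. Its positions are \emph{admissible} if no three consecutive ones are collinear.

\subsection{Spacecraft Formation Control Problem}

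A controller is \emph{link-local} if
\begin{equation}
u_i=\varphi_i\big((b_{ij},b_{ji})_{j\sim i},\,\W\big),\qquad i\geq2,\label{eq:local}
\end{equation}
where $\varphi_i$ is smooth and vanishes at the commanded attitudes with $\W=0$, for all positions $p$ near $x$. The last requirement says that the controller does not rely on knowing the positions. The follower controller of~\cite{WuLee14} meets it too, but is not of the form~\eqref{eq:local}.

The \emph{desired equilibrium} is $R_i=I$, $\W=0$, $\eta=0$. The goal is to decide when a link-local controller can stabilize it, and how well.

\section{Attitude Error Variables}

In this section $\eta=0$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Link Error Variables}

Write $R_i=\exp\hat\theta_i$, with $\theta\in\Theta=\{\theta\in\R^{3n}\,|\,\theta_1=0\}$. The error function and error vector of~\cite{WuLee14} for the first constraint in~\eqref{eq:two} become
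\[
\Psi_{ij}=\tfrac12\|b_{ij}+b_{ji}\|^2,\qquad e_{ij}=b_{ji}\times b_{ij}.
\]
Follower $i$ assigns a gain $k_{ij}>0$ to each of its links, and we put $e_i=\sum_{j\sim i}k_{ij}e_{ij}$ and $e=(e_2,\ldots,e_n)$. The gains are \emph{symmetric} if $k_{ij}=k_{ji}$ for linked followers. In that case we set $k_{1j}=k_{j1}$ and $\Psi=\sum_{ij\in\E}k_{ij}\Psi_{ij}$.

Let $\Pi_{ij}$ be the orthogonal projection onto $(x_j-x_i)^\perp$. Let $\F$ be the space of families $f_{ij}=-f_{ji}\in(x_j-x_i)^\perp$, with $\langle f,g\rangle=\sum_{ij\in\E}f_{ij}\cdot g_{ij}$, where each link is counted once. Define $B,q:\Theta\to\F$ by
\[
(B\theta)_{ij}=\Pi_{ij}(\theta_j-\theta_i),\quad q(\theta)_{ij}=\tfrac12\Pi_{ij}(\theta_i\times\theta_j),
\]
and let $N=\ker B$. The formation is \emph{second-order rigid} if
\begin{equation}
q(v)\notin\im B\quad\text{for every nonzero }v\in N.\label{eq:rigid}
\end{equation}

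A family $f_{ij}=-f_{ji}\in\R^3$ is a \emph{circulation} if $\sum_{j\sim i}f_{ij}=0$ for all $i$. A \emph{stress} is a circulation in $\F$. The stresses form the orthogonal complement of $\im B$, since the equation at the leader follows from the others.

For symmetric gains, let $(Kf)_{ij}=k_{ij}f_{ij}$ and $\|f\|_K^2=\langle Kf,f\rangle$. Let $r(v)$ be the component of $q(v)$ that is $K$-orthogonal to $\im B$. Then $Kr(v)$ is a stress, and~\eqref{eq:rigid} says that $\|r(v)\|\geq c\|v\|^2$ on $N$.

\begin{prop}\label{prop:error}
The following hold near $\theta=0$.
\begin{enumerate}
\item[(i)] There is a smooth map $\rho$ into $\F$ with $\|\rho_{ij}\|=\|b_{ij}+b_{ji}\|$ and
\begin{align}
\rho&=B\theta+q(\theta)+O(\|\theta\|^3),\label{eq:rho}\\
e_{ij}&=-\rho_{ij}+O(\|\theta\|\|\rho_{ij}\|).\label{eq:erho}
\end{align}
\item[(ii)] $x\in N$, and hence $\rho(\tau x)=O(\tau^2)$.
\item[(iii)] For symmetric gains, $\dot\Psi=e\cdot\W$, $\|\dot e\|\leq C\|\W\|$, and $\|e\|^2\leq C\Psi$.
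\item[(iv)] If the formation is also second-order rigid, then $\|\theta\|^4\leq C\Psi$ and $\Psi^{3/2}\leq C\|e\|^2$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix, Section~\ref{app:error}.
\end{proof}

We call $\theta=\tau x$ the \emph{twist}. Each spacecraft turns about its own position vector, by an angle proportional to its distance from the leader. To first order, every relative rotation is then a roll about the link, so that no link detects it.

\subsection{Second-Order Rigidity of the Network}

In the serial network, let $a_l$ be the area of the triangle $(l,l+1,l+2)$, and let $\nu_l$ be the unit vector along $(x_{l+1}-x_l)\times(x_{l+2}-x_l)$. Let $f^l$ be the stress that equals $\nu_l$ on the oriented links $(l,l+1)$, $(l+1,l+2)$, $(l+2,l)$ and vanishes on all other links.

\begin{prop}\label{prop:serial}
At admissible positions, the serial network is second-order rigid, $N=\spn\{x\}$, and $f^1,\ldots,f^{n-2}$ is a basis of the stresses, with $\langle f^l,q(x)\rangle=a_l$. For symmetric gains,
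\begin{equation}
\kappa:=\|r(x)\|_K^2=a^TG^{-1}a,\quad G_{lm}=\langle f^l,K^{-1}f^m\rangle.\label{eq:kappa}
\end{equation}
\end{prop}
\begin{proof}
Let $v\in N$. Then $v_2=\tau x_2$ for some $\tau$. Successively for $i\geq3$, the vector $v_i-\tau x_i$ is parallel to two non-parallel links, so it vanishes. Thus $N=\spn\{x\}$, and the stresses have dimension $2(2n-3)-(3n-4)=n-2$. The $f^l$ are independent, as only $f^l$ uses the link $\{l,l+2\}$. The vector area formula gives $\langle f^l,q(x)\rangle=a_l>0$, which implies~\eqref{eq:rigid}. Finally, write $Kr(x)=\sum\sigma_lf^l$. Since $\langle f^l,r(x)\rangle=a_l$, we have $G\sigma=a$ and $\kappa=\sigma\cdot a$.
\end{proof}

So the twist becomes visible at second order: the three rolls around a triangle fail to close by the angle $\tau^2a_l$. Triangles are not essential, as the next result shows.

\begin{prop}\label{prop:generic}
For any network there is a proper algebraic set of positions outside which the following holds. If every partition of the spacecraft into $p$ nonempty groups, with $m$ links between different groups, satisfies
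\begin{equation}
2m\geq3(p-1),\label{eq:count}
\end{equation}
then the formation is second-order rigid. Otherwise, $\{\rho=0\}$ contains a manifold of positive dimension through $\theta=0$.
\end{prop}
\begin{proof}
See Appendix, Section~\ref{app:generic}.
\end{proof}

Positions outside this set are called \emph{generic}. By the theorem of Tutte and Nash-Williams~\cite{Tutte61,NW61}, condition~\eqref{eq:count} holds for all partitions exactly when the network with every link doubled has three edge-disjoint spanning trees.

\section{Formation Control System}

\subsection{Limits of Link-Local Control}

\begin{prop}\label{prop:limits}
For any network, any positions, and any link-local controller, the desired equilibrium is not exponentially stable. If it is asymptotically stable, then the following hold.
\begin{enumerate}
\item[(i)] $\theta=0$ is an isolated zero of $\rho$.
\item[(ii)] For every small $\epsilon>0$, some constant disturbance moment on the followers, of norm at most $\epsilon$, creates an equilibrium with $c\epsilon^{1/3}\leq\|\theta\|\leq C\epsilon^{1/3}$.
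\item[(iii)] There are solutions starting arbitrarily close to the equilibrium with $\int_0^\infty(\|\theta\|+\|\W\|)\,dt=\infty$.
\item[(iv)] If zero is a simple eigenvalue of the linearization, and the only one on the imaginary axis, then $\liminf_{t\to\infty}\sqrt t\,\|\theta(t)\|>0$ for almost every nearby initial state.
\end{enumerate}
\end{prop}
\begin{proof}
Consider the invariant set $\eta=0$, and let $U(\theta)$ be the stacked control moment at $\W=0$. The neighbors of a follower can be displaced independently. Hence $\varphi_i((b_j,-b_j)_{j\sim i},0)=0$ for all unit vectors $b_j$ near their nominal values. Taking $b_j=b_{ij}$ and using the smoothness of $\varphi_i$ gives
\[
\|U(\theta)\|\leq C\|\rho(\theta)\|.
\]
Thus every small zero of $\rho$ is an equilibrium, which shows (i). By Proposition~\ref{prop:error}(ii), we also have $U'(0)x=0$. So $(x,0)$ is a null vector of the linearization, and exponential stability is impossible.

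Let $F$ be the closed-loop vector field in $(\theta,\W)$, and let $F_2,U_2$ denote quadratic Taylor terms. The null vectors of $F'(0)$ are the pairs $(v,0)$ with $U'(0)v=0$. Moreover, $F_2(v,0)=(0,J^{-1}U_2(v))$ lies in $\im F'(0)$ exactly when $U_2(v)\in\im U'(0)$. By Lemma~\ref{lem:index} in the Appendix, asymptotic stability therefore requires
\begin{equation}
U'(0)v=0,\qquad U'(0)y+U_2(v)=0\label{eq:nec}
\end{equation}
for some $v\neq0$ and some $y$. It follows that $U(\tau v+\tau^2y)=O(\tau^3)$. The disturbance $-U(\tau v+\tau^2y)$ holds the followers at rest at this attitude, which shows (ii).

A center manifold (Lemma~\ref{lem:cm}) has positive dimension. In local coordinates $z$ on it, the divergence of the reduced field vanishes at zero, so it is $O(\|z\|)$. The Jacobian determinant of the reduced flow is therefore at least $\exp(-C\int_0^\infty\|z\|\,dt)$. The volume of the image of a small ball tends to zero, so the integral is infinite for almost every point of the ball. This shows (iii).

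In case (iv), the center manifold is a curve tangent to the twist, on which $\dot\tau=\gamma\tau^2+O(\tau^3)$. Stability forces $\gamma=0$, so $\frac{d}{dt}\tau^{-2}$ is bounded along nonzero solutions. Lemma~\ref{lem:cm} transfers the resulting lower bound to almost every nearby solution.
\end{proof}

The exponent $1/2$ is shown to be a limit only under the spectral condition in (iv). Without it, we have the weaker statement (iii), which excludes any rate $O(t^{-\alpha})$ with $\alpha>1$.

\subsection{Formation Control with Symmetric Gains}

For damping gains $d_i>0$, consider the link-local controller
\begin{equation}
u_i=-\sum_{j\sim i}k_{ij}\,b_{ji}\times b_{ij}-d_i\W_i,\qquad i\geq2.\label{eq:u}
\end{equation}
This is the follower controller of~\cite{WuLee14} with the third-object term removed, summed over links. Let $D=\operatorname{diag}[d_2I,\ldots,d_nI]$ and $\mu=\sum_{i\geq2}d_i\|x_i\|^2$.

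\begin{prop}\label{prop:main}
Suppose that the formation is second-order rigid and the gains in~\eqref{eq:u} are symmetric.
\begin{enumerate}
\item[(i)] The desired equilibrium is asymptotically stable. If disturbance moments of norm at most $\epsilon$ act on the followers, with $\epsilon$ small, then all solutions starting nearby satisfy $\limsup_{t\to\infty}\|\theta\|\leq C\epsilon^{1/3}$.
\item[(ii)] Without disturbances, almost every nearby initial state gives
\[
c\,t^{-1/2}\leq\|\theta(t)\|\leq C\,t^{-1/2}\quad\text{for all large }t,
\]
where $c,C$ do not depend on the initial state.
\item[(iii)] If $N=\spn\{x\}$, as in the serial network, then these solutions satisfy, with $\kappa=\|r(x)\|_K^2$,
\begin{equation}
\lim_{t\to\infty}\sqrt t\,\theta(t)=\pm\sqrt{\frac{\mu}{4\kappa}}\;x.\label{eq:limit}
\end{equation}
\end{enumerate}
Consequently, at generic positions, an asymptotically stabilizing link-local controller exists if and only if~\eqref{eq:count} holds for every partition.
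\end{prop}
\begin{proof}
Let $\Psi$ and $e$ be evaluated at $\eta=0$. The effect of $\eta$ is then absorbed into a total disturbance $\Delta$ with $\|\Delta\|\leq\epsilon+C\|\eta\|$. As in~\cite{WuLee14}, take a Lyapunov function with a cross term,
\[
\V=\tfrac12\W\cdot J\W+\Psi+\beta\,e\cdot J\W.
\]
For small $\beta>0$, Proposition~\ref{prop:error}(iii) shows that $\V$ is comparable to $\|\W\|^2+\Psi$. Since $e$ is bounded,
\begin{align*}
\dot\V\leq{}&-(\min_id_i-C\beta)\|\W\|^2-\beta\|e\|^2\\
&+C\beta\|e\|\|\W\|+(\|\W\|+\beta\|e\|)\|\Delta\|.
\end{align*}
Fix $\beta$ small. Young's inequality and Proposition~\ref{prop:error}(iv) give, near the equilibrium,
\[
\dot\V\leq-c\,\V^{3/2}+C\|\Delta\|^2.
\]
Small sublevel sets are thus invariant when $\Delta$ is small enough, and $\limsup\V\leq C\epsilon^{4/3}$ because $\eta\to0$. As $\|\theta\|^4\leq C\V$, this shows (i).

Next, the linearization at $\eta=0$ is
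\[
J\ddot\theta+D\dot\theta+B^TKB\theta=0.
\]
Pairing the eigenvalue equation with its eigenvector shows that every nonzero eigenvalue has negative real part. The eigenvalue zero has eigenspace $N\times\{0\}$. It is semisimple, since $Dv+B^TKBw=0$ with $v\in N$ implies $v\cdot Dv=0$. A center manifold of the system with $\eta=0$ is also one for the full system. On it, write $\theta=v+w(v)$, where $v$ is the $D$-orthogonal projection of $\theta$ onto $N$. Both $w$ and $\W$ are $O(\|v\|^2)$, and their derivatives with respect to $v$ are $O(\|v\|)$.

We have $\dot\theta=(I+O(\|\theta\|))\W$, so $\dot v=O(\|v\|^2)$ and $\dot\W=O(\|v\|^3)$. From~\eqref{eq:rho} and~\eqref{eq:erho},
\begin{equation}
\begin{aligned}
\rho&=Bw+q(v)+O(\|v\|^3),\\
e&=B^TK\rho+O(\|v\|^3).
\end{aligned}\label{eq:oncm}
\end{equation}
The equation of motion is $D\W=-e-J\dot\W+O(\|\W\|^2)$. Pairing it with vectors of $N$ removes $B^TK\rho$ and yields $\dot v=O(\|v\|^3)$. Therefore $\dot w$ and $\dot\W$ are $O(\|v\|^4)$, $\W=\dot v+O(\|v\|^4)$, and
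\[
e=-D\dot v+O(\|v\|^4)=O(\|v\|^3).
\]
Now~\eqref{eq:oncm} gives $B^TK\rho=O(\|v\|^3)$, and hence
\begin{equation}
\rho=r(v)+O(\|v\|^3).\label{eq:rhor}
\end{equation}
Also $\nabla\Psi=(I+O(\|\theta\|))e=e+O(\|v\|^4)$, and $\rho'(\theta)v=2q(v)+O(\|v\|^3)$. Since $\Psi=\frac12\|\rho\|_K^2$, we obtain
\begin{align}
v\cdot D\dot v&=-\langle K\rho,\rho'(\theta)v\rangle+O(\|v\|^5)\nonumber\\
&=-2\|r(v)\|_K^2+O(\|v\|^5).\label{eq:reduced}
\end{align}
Along a nonzero solution on the center manifold, this reads
\[
\frac{d}{dt}\frac{1}{v\cdot Dv}=\frac{4\|r(v)\|_K^2}{(v\cdot Dv)^2}+O(\|v\|).
\]
By~\eqref{eq:rigid}, the first term on the right lies between two positive constants. For $v=\tau x$ it equals $4\kappa/\mu^2$, so $t\tau^2\to\mu/(4\kappa)$, and $\tau$ keeps its sign. Lemma~\ref{lem:cm} now gives (ii) and (iii).

The last assertion follows from (i), Proposition~\ref{prop:generic}, and Proposition~\ref{prop:limits}(i).
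\end{proof}

Apart from its sign, the limit~\eqref{eq:limit} is independent of the initial error, and it does not involve the inertia matrices.

For comparison, a single third-object term restores exponential stability of the serial network. Giving Spacecraft 2 the term of~\cite{WuLee14} for the second constraint in~\eqref{eq:two} adds a positive multiple of $\|\nu_1\times\theta_2\|^2$ to the stiffness $\|B\theta\|_K^2$. The sum is positive-definite, because $\nu_1\times x_2\neq0$.

\subsection{Formation Control with Unequal Gains}

The two gains of a link are implemented on different spacecraft, so they need not agree exactly. The gains are \emph{balanced} if there are $\pi_2,\ldots,\pi_n>0$ with $\pi_ik_{ij}=\pi_jk_{ji}$ for all linked followers. In the serial network each follower after Spacecraft 3 closes one new triangle of followers, so this is equivalent to
\[
k_{l,l+1}\,k_{l+1,l+2}\,k_{l+2,l}=k_{l+1,l}\,k_{l+2,l+1}\,k_{l,l+2}
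\]
for $2\leq l\leq n-2$.

\begin{prop}\label{prop:gains}
Consider~\eqref{eq:u} on the serial network.
\begin{enumerate}
\item[(i)] If the gains are balanced, the desired equilibrium is asymptotically stable for all admissible positions.
\item[(ii)] If they are not balanced, then for almost all positions it is not asymptotically stable.
\item[(iii)] Fix admissible positions, and let the gains be $k_{ij}+\delta k'_{ij}$ with $k$ symmetric. Compute $r$ and $\kappa$ from $k$, and suppose that
\[
\chi=\sum_{i\geq2}\sum_{j\sim i}k'_{ij}\,x_i\cdot r(x)_{ij}\neq0.
\]
For small $\delta\neq0$, the desired equilibrium is unstable, and there is an exponentially stable equilibrium at
\begin{equation}
\theta=\frac{\delta\chi}{2\kappa}\,x+O(\delta^2).\label{eq:bias}
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
Multiplying the $i$-th equation of motion by $\pi_i$ gives a system with symmetric gains, inertia $\pi_iJ_i$, and damping $\pi_id_i$. So (i) follows from Propositions~\ref{prop:serial} and~\ref{prop:main}. Part (ii) is proved in Appendix, Section~\ref{app:gains}.

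For (iii), take a center manifold depending on $\delta$, with coordinate $\tau=x\cdot D\theta/\mu$. For every small $\delta$ the origin is an equilibrium, and zero is a simple eigenvalue with eigenvector $(x,0)$. Hence, on this manifold,
\[
\theta=\tau x+\tau^2y_\delta+O(\tau^3),\qquad\dot\tau=\tau^2\gamma(\tau,\delta),
\]
where $\gamma$ may be taken of class $C^2$. The terms of order $\tau^2$ in~\eqref{eq:dyn} give
\[
\gamma(0,\delta)\,d_ix_i=\sum_{j\sim i}(k_{ij}+\delta k'_{ij})\big(By_\delta+q(x)\big)_{ij}.
\]
Take the dot product with $x_i$ and sum over $i$. The terms with $k_{ij}$ cancel, because $k$ is symmetric and $Bx=0$. By~\eqref{eq:rhor}, $By_0+q(x)=r(x)$, so $\mu\gamma(0,\delta)=\delta\chi+O(\delta^2)$. Together with~\eqref{eq:reduced},
\[
\mu\gamma(\tau,\delta)=\delta\chi-2\kappa\tau+O(\tau^2+\delta^2).
\]
Since $\gamma(0,\delta)\neq0$, the origin is unstable. The implicit function theorem gives a zero $\tau_*=\delta\chi/(2\kappa)+O(\delta^2)$ of $\gamma$. The eigenvalue there along the manifold is $\tau_*^2\,\partial_\tau\gamma<0$, and the other eigenvalues stay in the open left half-plane by continuity.
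\end{proof}

\section{Numerical Examples}

The values in this section are evaluations of the formulas above, not simulation results.

\subsection{Serial Network}

Let $n=4$, with $x_2=[1,0,0]^T$, $x_3=[1,1,0]^T$, $x_4=[1,1,1]^T$, and equal gains $k_{ij}=k$, $d_i=d$. Then $a_1=a_2=\frac12$, $\nu_1=[0,0,1]^T$, $\nu_2=[1,0,0]^T$, and $G=(3/k)I$. It follows that $r(x)=\frac16(f^1+f^2)$, $\kappa=k/6$, and $\mu=6d$. By~\eqref{eq:limit},
\[
\theta_i(t)\sim\pm3\sqrt{\frac{d}{kt}}\;x_i.
\]
For the values $k=25$ and $d=7$ used in~\cite{WuLee14}, the leading term of $\|\theta_4\|$ is $2.75/\sqrt t$ radians, with $t$ in seconds. It falls to one degree after about seven hours, and to one milliradian after almost three months.

If the single gain $k_{34}$ is changed to $(1+\delta)k$, then $\chi=k/6$, and~\eqref{eq:bias} gives $\theta=\frac\delta2x+O(\delta^2)$. To first order, a gain error of one percent misaligns Spacecraft 4 by half a degree.

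For a longer chain with equal gains, the tridiagonal matrix $kG$ has its eigenvalues in $[1,5]$. If the areas are of order one and $\|x_i\|$ is of order $i$, then $\kappa$ is of order $n$ and $\mu$ is of order $n^3$. The limit of $\sqrt t\,\|\theta_n\|$ then grows like $n^2$.

\subsection{Networks without Triangles}

A ring of four or more spacecraft violates~\eqref{eq:count} for the partition into single spacecraft. At generic positions, no link-local controller stabilizes it asymptotically. Every 3-edge-connected network satisfies~\eqref{eq:count}, since $2m\geq3p$ for $p\geq2$. For example,~\eqref{eq:u} with symmetric gains stabilizes eight generically placed spacecraft linked like the edges of a cube, although no linked pair has a common neighbor.

\appendix
\subsection{Lemmas}

The first lemma collects standard facts from~\cite{Carr81,Kelley67}.

\begin{lem}\label{lem:cm}
Let $F$ be a smooth vector field with $F(0)=0$. Suppose that $F'(0)$ has $s\geq1$ eigenvalues on the imaginary axis and all others in the open left half-plane. There is a locally invariant $s$-dimensional manifold, tangent to the center subspace, that contains all nearby equilibria. It can be chosen with any finite order of smoothness, jointly in the state and in any parameters. If the origin is stable, every solution starting nearby differs by an exponentially decaying term from a solution on this manifold. The initial states for which the latter solution is zero lie in a submanifold of codimension $s$.
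\end{lem}

\begin{lem}\label{lem:index}
Let $F(z)=Az+F_2(z)+O(\|z\|^3)$ be smooth, with $F_2$ quadratic and $A$ singular. If the origin is asymptotically stable, then $F_2(v)\in\im A$ for some nonzero $v\in\ker A$.
\end{lem}
\begin{proof}
An asymptotically stable equilibrium has topological index $\pm1$~\cite[Section 52]{KZ84}. Suppose that no such $v$ exists. Let $P$ be the orthogonal projection onto $(\im A)^\perp$, and let $A^+$ be the pseudoinverse. Use coordinates $z=v+w-A^+F_2(v)$, with $v\in\ker A$ and $w\perp\ker A$. Then
\[
F=Aw+PF_2(v)+o(\|w\|+\|v\|^2).
\]
The sum of the first two terms has norm at least $c(\|w\|+\|v\|^2)$. So the index equals, up to sign, the degree of $PF_2:\ker A\to(\im A)^\perp$. This degree is even, since the preimages of a nonzero regular value come in pairs $\pm v$. This is a contradiction.
\end{proof}

We now specify the generic positions. For link sets $S\subseteq H\subseteq\E$, consider the linear system for $v\in\R^{3n}$
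\begin{equation}
\begin{aligned}
(x_j-x_i)\times(v_j-v_i)&=0,&& ij\in H\setminus S,\\
v_j-v_i&=0,&& ij\in S,
\end{aligned}\label{eq:sysA}
\end{equation}
and the linear system for $(v,\gamma)\in\R^{3n+1}$
\begin{equation}
(x_j-x_i)\times(v_j-v_i+\gamma\,x_i\times x_j)=0,\quad ij\in H.\label{eq:sysB}
\end{equation}
Their ranks do not change when $x$ is translated. The positions are \emph{generic} if no three are collinear and each of these finitely many systems has its largest possible rank. This excludes only a proper algebraic set, and the ranks are constant near generic positions.

\begin{lem}\label{lem:mult}
Let $x$ be generic, let $v$ solve~\eqref{eq:sysA}, and write $v_j-v_i=\lambda_{ij}(x_j-x_i)$ on $H$. Let $f$ be a circulation supported in $H$, with $f_{ij}\perp x_j-x_i$ on $H\setminus S$. Then $(\lambda_{ij}f_{ij})$ is a stress supported in $H\setminus S$.
\end{lem}
\begin{proof}
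Fix $y\in\R^{3n}$. As the rank is constant, $v$ extends to a smooth family of solutions of~\eqref{eq:sysA} at the positions $x+ty$. Differentiating at $t=0$ gives
\[
\dot v_j-\dot v_i=\dot\lambda_{ij}(x_j-x_i)+\lambda_{ij}(y_j-y_i),
\]
with $\lambda_{ij}=\dot\lambda_{ij}=0$ on $S$. Pairing with $f$ leaves $\sum_{ij\in H}\lambda_{ij}f_{ij}\cdot(y_j-y_i)=0$. Since $y$ is arbitrary, $(\lambda_{ij}f_{ij})$ is a circulation. It vanishes on $S$ and is perpendicular to the other links.
\end{proof}

For a stress $f$, define $h(f)=\frac12\sum_{ij\in\E}f_{ij}\cdot(x_i\times x_j)$. Translating $x$ by $b$ adds $b\times x_j-b\times x_i$ to $x_i\times x_j$, and so leaves $h(f)$ unchanged.

\begin{lem}\label{lem:area}
Let $x$ be generic. If $H\subseteq\E$ supports a nonzero stress, then it supports a stress $f$ with $h(f)\neq0$.
\end{lem}
\begin{proof}
Suppose that $h$ vanishes on all stresses supported in $H$. This is equivalent to~\eqref{eq:sysB} having the same rank as~\eqref{eq:sysA} with $S=\emptyset$. It therefore remains true at all nearby positions.

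Translate $x$ so that the origin lies on no line through two spacecraft. Let $f$ be a stress supported in $H$, and put $g_{ij}=f_{ij}\cdot x_i=f_{ij}\cdot x_j$. Then $g_{ij}=-g_{ji}$ and $\sum_jg_{ij}=0$. For small $\xi\in\R^3$, define
\[
w_i=1+\xi\cdot x_i,\quad x_i'=x_i/w_i,\quad f'_{ij}=f_{ij}+g_{ij}\xi.
\]
The family $f'$ is a circulation, and $f'_{ij}\cdot x_i'=g_{ij}=f'_{ij}\cdot x_j'$. So $f'$ is a stress at $x'$, and
\[
\sum_{ij\in H}\frac{(f_{ij}+g_{ij}\xi)\cdot(x_i\times x_j)}{w_iw_j}=0.
\]
This is an identity of rational functions of $\xi$.

Fix a link $ij\in H$, multiply by $w_iw_j$, and restrict $\xi$ to the line $w_i=w_j=0$. No other $w_l$ vanishes identically on this line, since no three positions are collinear. All other terms drop out, and
\[
(f_{ij}+g_{ij}\xi)\cdot(x_i\times x_j)=0
\]
along the line. Its direction is $x_i\times x_j\neq0$, so $g_{ij}=0$. Then $f_{ij}$ is perpendicular to $x_i$, $x_j$, and $x_i\times x_j$, and it vanishes. Thus $f=0$, contrary to the hypothesis.
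\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}\label{app:error}

Fix a link. Let $s$ be the unit vector along $x_j-x_i$, and let $\exp\hat\phi=R_jR_i^T$. The Baker--Campbell--Hausdorff formula gives
\[
\phi=\theta_j-\theta_i+\tfrac12\theta_i\times\theta_j+O(\|\theta\|^3).
\]
Define
\[
\rho_{ij}=\frac{2\sin(\|\phi\|/2)}{\|\phi\|}\,\Pi_{ij}\phi.
\]
This is smooth, changes sign when $i$ and $j$ are exchanged, and satisfies~\eqref{eq:rho}. We have $b_{ij}+b_{ji}=R_j^T(\exp\hat\phi-I)s$. This vector has norm $\|\rho_{ij}\|$, and it equals $(I+O(\|\theta\|))(\rho_{ij}\times s)$. Since $e_{ij}=(b_{ij}+b_{ji})\times b_{ij}$ and $(\rho_{ij}\times s)\times s=-\rho_{ij}$, we obtain~\eqref{eq:erho}. This shows (i). Part (ii) follows from $\Pi_{ij}(x_j-x_i)=0$.

At fixed positions, $\dot b_{ij}=b_{ij}\times\W_i$. Hence $\dot\Psi_{ij}=e_{ij}\cdot\W_i+e_{ji}\cdot\W_j$ and $\|\dot e_{ij}\|\leq\|\W_i\|+\|\W_j\|$. Also $\|e_{ij}\|^2\leq2\Psi_{ij}$. This shows (iii).

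For (iv), let $y(v)\in N^\perp$ be the quadratic map with $By(v)+q(v)=r(v)$. Use local coordinates $\theta=v+y(v)+w$, with $v\in N$ and $w\in N^\perp$, and put $\sigma=\|w\|+\|v\|^2$. Then
\[
\rho=Bw+r(v)+\mathcal{R}(v,w),
\]
where the smooth remainder has no linear terms and no terms quadratic in $v$ alone. For the vector field $Z=v\cdot\partial_v+2w\cdot\partial_w$, both $\mathcal R$ and $Z\mathcal R$ are therefore $O(\sigma^{3/2})$.

The vectors $Bw$ and $r(v)$ are $K$-orthogonal, so~\eqref{eq:rigid} gives $c\sigma^2\leq\Psi\leq C\sigma^2$. As $\|\theta\|^2\leq C\sigma$, the first inequality follows. Next, $Z\rho=2\rho+O(\sigma^{3/2})$, so $Z\Psi=4\Psi+O(\sigma^{5/2})\geq c\sigma^2$. Since $\|Z\|\leq C\sigma^{1/2}$, we get $\|\nabla\Psi\|\geq c\sigma^{3/2}$. By (iii), $\|e\|$ is comparable to $\|\nabla\Psi\|$, which gives the second inequality.

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

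Let $x$ be generic. A link is \emph{stressed} if some stress is nonzero on it. Define
\[
N_0=\{v\in N\,|\,v_i=v_j\text{ on every stressed link}\}.
\]
We show that the two cases of the proposition correspond to $N_0=\{0\}$ and $N_0\neq\{0\}$.

\emph{Step 1: cells.} Given a stressed link, choose a stress $f$ that is nonzero on it and has minimal support $H$ among such stresses. We call $H$ a \emph{cell}. It is connected, because the restriction of $f$ to a connected component of $H$ is a stress.

Let $v_j-v_i=\lambda_{ij}(x_j-x_i)$ on $H$. By repeated use of Lemma~\ref{lem:mult} with $S=\emptyset$, the family $(P(\lambda_{ij})f_{ij})$ is a stress for every polynomial $P$. Choose $P$ equal to one at the value of $\lambda$ on the given link, and zero at its other values. Minimality of $H$ shows that $\lambda$ is constant. Thus
\begin{equation}
v_i=b+\tau x_i\quad\text{on the spacecraft of }H\label{eq:cell}
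\end{equation}
for some $b\in\R^3$ and $\tau\in\R$.

Each cell satisfies~\eqref{eq:count} as a network in its own right. Indeed, if it has $p$ spacecraft and $m$ links, its $2m$ link equations have rank $3p-4$ by~\eqref{eq:cell}. They are dependent, so $2m\geq3p-3$. This treats the partition into single spacecraft. For any other partition, a solution that is constant on the groups has $\tau=0$ in~\eqref{eq:cell}. Counting unknowns and equations then gives $3p-2m\leq3$.

\emph{Step 2: the case $N_0=\{0\}$.} Let $v\in N$ with $q(v)\in\im B$. For a stress $f$ supported in a cell,~\eqref{eq:cell} gives $0=\langle f,q(v)\rangle=\tau^2h(f)$. By Lemma~\ref{lem:area}, $\tau=0$ on each cell. Hence $v\in N_0$, so $v=0$, and the formation is second-order rigid.

Now choose a partition that maximizes $3(p-1)-2m$, with as few groups as possible. If a cell met several groups, merging them would not decrease this quantity, by Step 1. So every stressed link lies within a group. The vectors of $N$ that are constant on the groups then belong to $N_0$, and they form a space of dimension at least $3(p-1)-2m$. Therefore~\eqref{eq:count} holds for every partition.

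\emph{Step 3: the case $N_0\neq\{0\}$.} Take as groups the connected components of the spanning subgraph whose links satisfy $v_i=v_j$ for all $v\in N_0$. Let $S$ be the set of links within groups. It contains all stressed links. Let $\Theta_0\subseteq\Theta$ consist of the vectors that are constant on groups. Let $B_0$ be the restriction of $B$ to $\Theta_0$, with values on the $m$ links outside $S$. Its kernel is $N_0$.

We claim that $B_0$ is onto. Let $f$ be orthogonal to its range. The sum of $f$ over the links leaving any group is zero. Since the groups are connected, $f$ extends along a spanning tree of each group to a circulation on $\E$. For $v\in N_0$, Lemma~\ref{lem:mult} with $H=\E$ shows that $(\lambda_{ij}f_{ij})$ is a stress supported outside $S$, so it is zero. Each link outside $S$ has $\lambda_{ij}\neq0$ for some $v\in N_0$. Hence $f=0$ on these links, which proves the claim.

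It follows that $3(p-1)-2m=\dim N_0>0$, so~\eqref{eq:count} fails. On $\Theta_0$, the components of $\rho$ on $S$ vanish identically, and the remaining components have the surjective derivative $B_0$. By the implicit function theorem, the small zeros of $\rho$ in $\Theta_0$ form a manifold of dimension $\dim N_0$.

\subsection{Proof of Proposition~\ref{prop:gains}(ii)}\label{app:gains}

Define $(Mf)_i=\sum_{j\sim i}k_{ij}f_{ij}$ for $i\geq2$. By~\eqref{eq:rho} and~\eqref{eq:erho}, the moment at rest satisfies $U'(0)=MB$ and $U_2(x)=Mq(x)$. Consider
\[
\Lambda_n(y,\gamma)=M\big(By+\gamma q(x)\big),\qquad(y,\gamma)\in\Theta\times\R.
\]
If $\Lambda_n$ is onto, then $\ker MB=\spn\{x\}$ and $Mq(x)\notin\im MB$. In that case~\eqref{eq:nec} has no solution with $v\neq0$, and the equilibrium is not asymptotically stable. The entries of $\Lambda_n$ are rational in $x$, so it is onto either for almost all positions or for none. It remains to prove that \emph{if $\Lambda_n$ is never onto, then the gains are balanced}. We use induction on $n$. For $n=3$ all gains are balanced, so let $n\geq4$.

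First, $\ker MB=\spn\{x\}$ for almost all positions. As $x$ is always in the kernel, it suffices to check this at one admissible planar formation, with normal $\nu$. Let $MBy=0$. The numbers $\nu\cdot y_i$ satisfy $\sum_jk_{ij}(\nu\cdot y_j-\nu\cdot y_i)=0$ at every follower and vanish at the leader. They are all zero by the maximum principle. Each $(By)_{ij}$ thus lies in the plane and is perpendicular to its link. The equation at Spacecraft $n$ forces $By$ to vanish on its two non-parallel links. Continuing with $n-1,\ldots,2$ gives $By=0$, so $y\in\spn\{x\}$.

Fix admissible positions with this property at which the plane of the last triangle misses the leader. Let $\ell\neq0$ span the left null space of $MB$. Being a left null vector means that
\begin{equation}
f_{ij}=\Pi_{ij}(k_{ij}\ell_i-k_{ji}\ell_j)\label{eq:left}
\end{equation}
is a stress, where terms with $\ell_1$ are omitted. Write $f=\sum\sigma_lf^l$. Since $\Lambda_n$ is not onto,
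\begin{equation}
0=\ell\cdot Mq(x)=\sum_l\sigma_la_l.\label{eq:zero}
\end{equation}

Let $\nu=\nu_{n-2}$, and move $x_n$ slightly within the plane of the last triangle so that $a_{n-2}$ changes. Keep $\ell_2,\ldots,\ell_{n-1}$ and $\nu\cdot\ell_n$ fixed. Choose the in-plane part of $\ell_n$ so that the in-plane part of $k_{in}\ell_i-k_{ni}\ell_n$ is parallel to the new link $in$, for $i=n-2$ and $i=n-1$. This amounts to intersecting two non-parallel lines. The family~\eqref{eq:left} is then unchanged and is still a stress. So the modified $\ell$ spans the new left null space, and~\eqref{eq:zero} holds again with the same $\sigma$. Only $a_{n-2}$ has changed, and hence $\sigma_{n-2}=0$.

Return to the original positions. The stress $f$ vanishes on both links of Spacecraft $n$, and in particular
\begin{equation}
k_{in}\,\nu\cdot\ell_i=k_{ni}\,\nu\cdot\ell_n,\qquad i=n-2,\,n-1.\label{eq:last}
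\end{equation}
The vector $(\ell_2,\ldots,\ell_{n-1})$ is nonzero, since otherwise $\ell_n$ would be parallel to both links and $\ell$ would vanish. By~\eqref{eq:left} and~\eqref{eq:zero}, it annihilates the range of $\Lambda_{n-1}$. This holds for almost all positions, so $\Lambda_{n-1}$ is never onto. By induction, the gains among the first $n-1$ spacecraft are balanced, with weights $\pi_i$.

For that smaller network, $\operatorname{diag}[\pi_iI]MB$ is symmetric, and its kernel is spanned by the positions, by Proposition~\ref{prop:serial}. After rescaling $\ell$, we therefore have $\ell_i=\pi_ix_i$ for $i<n$. The plane of the last triangle misses the origin, so $\nu\cdot x_{n-2}=\nu\cdot x_{n-1}\neq0$. With $\pi_n=(\nu\cdot\ell_n)/(\nu\cdot x_{n-1})$, equation~\eqref{eq:last} becomes $\pi_ik_{in}=\pi_nk_{ni}$ for both neighbors of Spacecraft $n$. Thus $\pi_n>0$, and the gains are balanced.

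\begin{thebibliography}{99}
\bibitem{Lee12} T. Lee, ``Relative attitude control of two spacecraft on SO(3) using line-of-sight observations,'' in \emph{Proc. American Control Conference}, 2012.
\bibitem{WFLL17} T.-H. Wu, B. Flewelling, F. Leve, and T. Lee, ``Spacecraft attitude-formation tracking using line-of-sight measurements,'' \emph{J. Guidance, Control, and Dynamics}, vol. 40, no. 10, pp. 2616--2629, 2017.
\bibitem{WuLee14} T.-H. Wu and T. Lee, ``Spacecraft position and attitude formation control using line-of-sight observations,'' arXiv:1403.5339, 2014.
\bibitem{TAK22} Q. V. Tran, H.-S. Ahn, and J. Kim, ``Direction-only orientation alignment of leader-follower networks,'' arXiv:2202.02224, 2022.
\bibitem{Andrle09} M. S. Andrle, J. L. Crassidis, R. Linares, Y. Cheng, and B. Hyun, ``Deterministic relative attitude determination of three-vehicle formations,'' \emph{J. Guidance, Control, and Dynamics}, vol. 32, 2009.
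\bibitem{SL12} A. Sarlette and C. Lageman, ``Synchronization with partial state coupling on SO(n),'' \emph{SIAM J. Control Optim.}, vol. 50, 2012, arXiv:1011.6171.
\bibitem{ZZ16} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Automatic Control}, vol. 61, 2016, arXiv:1408.6552.
\bibitem{Mou16} S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, ``Undirected rigid formations are problematic,'' \emph{IEEE Trans. Automatic Control}, vol. 61, 2016.
\bibitem{Whiteley96} W. Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemporary Mathematics, vol. 197, 1996.
\bibitem{CW96} R. Connelly and W. Whiteley, ``Second-order rigidity and prestress stability for tensegrity frameworks,'' \emph{SIAM J. Discrete Math.}, vol. 9, 1996.
\bibitem{GHT25} S. J. Gortler, M. Holmes-Cerfon, and L. Theran, ``Higher order rigidity and energy,'' arXiv preprint, 2025.
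\bibitem{BBJ15} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped second-order gradient systems,'' \emph{J. Differential Equations}, vol. 259, 2015, arXiv:1411.8005.
\bibitem{Tutte61} W. T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol. 36, 1961.
\bibitem{NW61} C. St. J. A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol. 36, 1961.
\bibitem{Carr81} J. Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\bibitem{Kelley67} A. Kelley, ``The stable, center-stable, center, center-unstable, unstable manifolds,'' \emph{J. Differential Equations}, vol. 3, 1967.
\bibitem{KZ84} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\end{thebibliography}

\end{document}
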